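# Minimax exponents for entire regression functions under supersmooth errors-in-variables in the circular domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a circular response can be regressed on a circular predictor observed with an error of known law. The design density is unknown and bounded below. The regression function is entire and periodic, and grows no faster than a reference curve. If this growth is regular and the Fourier coefficients of the error decay fast enough relative to it, we find the logarithm of the minimax risk to first order. The lower bound holds even when the curve is known up to a rotation. It is attained over the whole class by an estimator with no smoothing parameter.

With von Mises measurement errors and independent response errors of unknown law, the risk is $n^{-3/(2d+4)+o(1)}$ for trigonometric polynomials of degree $d\ge2$. It decays more slowly than every power of $n$ for the class generated by the test curve of Di Marzio, Fensore and Taylor. With a real response, the same classes admit the rates $n^{-1/2}$ and $n^{-1/6+o(1)}$.

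## 1 Introduction

An angle is recorded only modulo $2\pi$. When the response in a regression is an angle, the data therefore carry direct information about $e^{im}$, and only indirect information about the regression function $m$. We show that this distinction can change the attainable rate when the predictor is measured with error.

For real variables, Fan and Truong (1993) proved that kernel deconvolution is rate optimal over classes of finite smoothness. Di Marzio, Fensore and Taylor (2023) introduced deconvolution estimators for circular predictors and responses, and obtained bias and variance expansions of the same orders as the Euclidean ones. Woolsey and Huang (2025) developed local linear estimators for a circular response. Nguyen and Pham Ngoc (2025) obtained adaptive rates over Sobolev and Hölder classes, which again agree with the Euclidean rates and are logarithmic for supersmooth errors. Predictors on Lie groups are treated by Jeon et al. (2022).

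The closest work on faster rates is that of Taupin (2001) and Butucea and Taupin (2008), for a real response, a parametric curve and an unknown design. The latter paper gives upper bounds and improves them by multiplying the curve by a weight that makes it smoother. It also asks whether the rate $n^{-1/2}$ is always attainable.

Our starting point is the simulation study of Di Marzio et al. (2023). It uses the curve

$$m_\star(\theta)=1+2\cos(\theta+3\sin\theta) \tag{1}$$

twice, once with a real response and once with a wrapped one. The curve is entire, so one may hope to do much better than a logarithmic rate in both cases, even with the von Mises measurement errors of their Sect. 5.1. For the real response a polynomial rate is indeed attainable. For the wrapped response, with unknown design density and response error law, it is not, even if $m$ is known to be a rotation of $m_\star$.

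In this paper we derive this fact from matching upper and lower bounds for classes of entire curves, under the growth and decay assumptions (A) and (B) below. The classes are infinite-dimensional unless they consist of trigonometric polynomials. The rate depends on the number $K$ of harmonics of the response that the model makes informative. The lower bound also answers the circular-response version of the question of Butucea and Taupin in the negative.

To eliminate the unknown design, one needs trigonometric polynomials $F_k$ for which $\sum_kF_ke^{ikm}$ nearly vanishes. The main task is to determine how small such a sum can be. This is a Hermite–Padé problem (Mahler 1968), and we adapt the dimension count and Wronskian argument of Siegel (1949). Related lower bounds for polynomials in an entire function are studied by Coman and Poletsky (2007). Our use of duality is in the spirit of Donoho and Liu (1991), and the estimator follows the minimum distance principle of Wolfowitz (1957).

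Notation and assumptions are in Sect. 2, the results in Sect. 3, and explicit rates in Sect. 4. Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Some preliminaries

Let $\mathcal E$ be the set of entire $2\pi$-periodic functions. For $F(\theta)=\sum_\ell F[\ell]e^{i\ell\theta}$, let $\Pi_JF$ be the partial sum over $|\ell|\le J$, and put

$$|F|_t=\max_{\operatorname{Im}\theta=t}|F(\theta)|,\qquad \|F\|_t=\max_{|\operatorname{Im}\theta|\le t}|F(\theta)|,\qquad \mathsf G(F)=\exp\Big\{\frac1{2\pi}\int\log|F|\Big\}.$$

Thus $\|F\|_0$ is the supremum norm on the circle. Integrals are over $[0,2\pi)$, and a function is called real if it is real on $\mathbb R$. We use three classical facts.

**(E1)** The functions $\log|F|_t$ and $\log\|F\|_t$ are convex in $t$ (the three lines theorem).

**(E2)** We have $|F[\ell]|\le e^{-|\ell|t}\|F\|_t$. Hence $\|F-\Pi_JF\|_s\le4e^{-J(t-s)}\|F\|_t$ for $0\le s\le t-1$.

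**(E3)** A trigonometric polynomial of degree at most $N$ satisfies the inequalities of Bernstein and Mahler

$$|F|_t\le e^{N|t-s|}|F|_s,\qquad |F'|_t\le N|F|_t,\qquad \mathsf G(F)\ge4^{-N}\|F\|_0 .$$

Fix a real nonconstant *reference curve* $m_0\in\mathcal E$ and a constant $B>1$. Define

$$\Psi(t)=\|m_0\|_t,\qquad \mathcal M=\{m\in\mathcal E \text{ real}:\ \|m\|_t\le B\Psi(t)\text{ for all }t\ge0\}.$$

If $m_0$ is a trigonometric polynomial of degree $d$, then $\mathcal M$ is a bounded neighbourhood of $m_0$ among real trigonometric polynomials of degree at most $d$. Otherwise $\mathcal M$ is infinite-dimensional.

Let $T$ be the inverse function of $\Psi$, so that $T(N)$ is the half-width of the strip on which $|m_0|\le N$. It increases to infinity. By (E1) it is concave in $\log N$, so $T(cN)\sim T(N)$ for every $c>0$.

We observe $n$ independent copies of $(\Phi,\Delta)$, where $\Phi=(\Theta+\varepsilon)\bmod2\pi$. The error $\varepsilon$ is independent of $(\Theta,\Delta)$ and has known Fourier coefficients $\lambda_\ell=\mathsf E[e^{i\ell\varepsilon}]\ne0$. We assume the following.

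**(A)** For every $b>0$, $\log\Psi(bt)=O(\Psi(t))$ as $t\to\infty$.

**(B)** As $\ell\to\infty$, $\log(1/|\lambda_\ell|)\sim\ell L(\ell)$, where $L$ is continuous and nondecreasing, and $\liminf_{N\to\infty}L(N)/T(N)>1$.

Both assumptions are checked for the main examples in Sect. 4. For an integer $K\ge2$ and large $n$, define $N_n$ and $V_n(K)$ by

$$N_n\{L(N_n)+(K-1)T(N_n)\}=\tfrac12\log n,\qquad V_n(K)=K\,N_n\,T(N_n). \tag{2}$$

## 3 Optimal rates for circular regression with errors-in-variables

Fix $0<c_0<1/(2\pi)$. In every model below, $m\in\mathcal M$ and $\Theta$ has an unknown density $f\ge c_0$.

### 3.1 Circular response

The *mean direction model* $\mathcal P_{\rm mean}$ consists of the laws of $(\Theta,\Delta)$ with

$$\mathsf E[e^{i\Delta}\mid\Theta]=C(\Theta)e^{im(\Theta)},\qquad C\ge c_0 .$$

The *independent error model* $\mathcal P_{\rm ind}$ consists of those with

$$\Delta=(m(\Theta)+\zeta)\bmod 2\pi,$$

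where $\zeta$ is independent of $\Theta$ and has an unknown law. We write $\rho_k=\mathsf E[e^{ik\zeta}]$ and require $\rho_1$ to be real with $\rho_1\ge c_0$. These models correspond to Eqs. (4) and (3) of Di Marzio et al. (2023), respectively. The submodel of $\mathcal P_{\rm ind}$ in which $\zeta$ has a given density $f_\zeta$ is denoted by $\mathcal P(f_\zeta)$.

The risk of an estimator $\hat m$ is $\mathsf E\|e^{i\hat m}-e^{im}\|_0$, and $\mathcal R_n(\mathcal P)$ is the minimax risk over $\mathcal P$.

#### 3.1.1 Lower bound

A small rotation of the curve can be hidden by a small analytic change in the design or in the concentration. The size of this rotation is given in the following

**Result 1** Assume (A) and (B). Let $P_0\in\mathcal P_{\rm ind}$ have regression function $m_0$, a continuous design density $f_0>c_0$, and a continuous response error density $f_\zeta>0$ with $\rho_1>c_0$. Consider either of two cases:

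(i) $K=2$;

(ii) $K=\#\{k\in\mathbb Z:\rho_k\ne0\}$, assumed finite.

For every $\eta>0$ and all large $n$, there is a law $P_n$ with regression function $m_0+\delta_n$, where $e^{-(1+\eta)V_n(K)}\le\delta_n\to0$. The total variation distance between the laws of the observed samples under $P_0$ and $P_n$ tends to zero.

In case (i), $P_n\in\mathcal P_{\rm mean}$ has design $f_0$ and concentration $C=\rho_1+\psi_n/f_0$. In case (ii), $P_n\in\mathcal P(f_\zeta)$ has design $f_0+\psi_n$. In both cases $\psi_n$ is real, and it is analytic and tends uniformly to zero on $|\operatorname{Im}\theta|\le1$.

Consequently, for every estimator and every $\theta$,

$$\max_{P\in\{P_0,P_n\}}\mathsf E_P|e^{i\hat m(\theta)}-e^{im(\theta)}|\ge\big(\tfrac12-o(1)\big)\delta_n .$$

*Proof* See Appendix. □

#### 3.1.2 Upper bound

The moments $\mu_{k\ell}(P)=\mathsf E_P[e^{ik\Delta+i\ell\Theta}]$ have the unbiased estimators

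$$\hat\mu_{k\ell}=\frac1{n\lambda_\ell}\sum_{j=1}^ne^{ik\Delta_j+i\ell\Phi_j}.$$

We compare arrays of moments by the distance

$$D(\mu,\tilde\mu)=\sum_{k,\ell\in\mathbb Z}2^{-|k|-|\ell|}\,|\lambda_\ell|\,|\mu_{k\ell}-\tilde\mu_{k\ell}| .$$

Given a model, fix a sequence of its laws whose moment arrays are $D$-dense among those of the model. Let $\hat P$ be the first law in this sequence for which $D(\hat\mu,\mu(\hat P))$ is within $n^{-1/2}$ of its infimum. Let $\hat m$ be the regression function of $\hat P$.

Since $\mathsf E\,D(\hat\mu,\mu(P))\le9n^{-1/2}$, every $P$ in the model satisfies

$$\mathsf E\,D(\mu(\hat P),\mu(P))\le19\,n^{-1/2}. \tag{3}$$

The accuracy of $\hat m$ is described by the following

**Result 2** Assume (A) and (B).

(i) The estimator built from $\mathcal P_{\rm mean}$ has risk at most $e^{-(1+o(1))V_n(2)}$, uniformly over $\mathcal P_{\rm mean}$.

(ii) Let $S\supseteq\{-1,0,1\}$ be a set of $K$ integers, and let $c_1>0$. The estimator built from $\mathcal P_{\rm ind}$ has risk at most $e^{-(1+o(1))V_n(K)}$, uniformly over the laws in $\mathcal P_{\rm ind}$ with $|\rho_k|\ge c_1$ for all $k\in S$.

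*Proof* See Appendix. □

The estimator in (ii) does not depend on $S$, so it adapts to the response error law. Combining the two bounds gives the following

**Result 3** Under (A) and (B),

$$\log\{1/\mathcal R_n(\mathcal P)\}\sim V_n(K)$$

in each of these cases:

(i) $\mathcal P=\mathcal P_{\rm mean}$ and $K=2$;

(ii) $\mathcal P=\mathcal P_{\rm ind}$ and $K=3$;

(iii) $\mathcal P=\mathcal P(f_\zeta)$, where $f_\zeta$ is a positive trigonometric polynomial with exactly $K$ nonzero Fourier coefficients and $\rho_1>c_0$.

*Proof* Apply Result 2, and Result 1 with uniform $f_0$. For (i) and (ii), take the cardioid density $f_\zeta(y)=(1+\frac12\cos y)/(2\pi)$. It has three nonzero coefficients and $\rho_1=1/4>c_0$. □

**Remark 1** For a kernel with Fourier coefficients $\gamma_\ell$, Result 4 of Di Marzio et al. (2023) has a leading bias term proportional to $1-\gamma_2$. Its variance term is of order $n^{-1}\sum_\ell\gamma_\ell^2/\lambda_\ell^2$. Under (B), a bounded variance term forces $\gamma_{2\ell}\to0$ at $\ell=\lceil\log n\rceil$. A nonnegative kernel satisfies $1-\gamma_{2\ell}\le\ell^2(1-\gamma_2)$, so $1-\gamma_2$ is at least of order $(\log n)^{-2}$. Result 3 states how far this can be improved for curves in $\mathcal M$.

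### 3.2 Linear response

Replace $\Delta$ by a real variable $Y$ with $\mathsf E[Y\mid\Theta]=m(\Theta)$ and with $\mathsf E[Y^2]$ bounded by a fixed constant. Define $\hat m$ as above, using the moments $\mathsf E[Y^ke^{i\ell\Theta}]$ for $k=0,1$. Put $b_J=\sup_{m\in\mathcal M}\|m-\Pi_Jm\|_0$.

**Result 4** There is a constant $c$ such that, for every law in this model and all integers $J,n\ge1$,

$$\mathsf E\|\hat m-m\|_0\le c\,5^J\Big\{b_J+n^{-1/2}\max_{|\ell|\le2J}|\lambda_\ell|^{-1}\Big\}.$$

*Proof* See Appendix. □

This elementary bound is included for comparison. We do not claim that it is optimal.

## 4 Examples

A von Mises error with concentration $\kappa>0$ has $\lambda_\ell=I_\ell(\kappa)/I_0(\kappa)\asymp(\kappa/2)^\ell/\ell!$, so $L(N)=\log N$. A wrapped Normal error has $\lambda_\ell=e^{-\sigma^2\ell^2/2}$, so $L(N)=\sigma^2N/2$.

A trigonometric polynomial of degree $d$ has $\Psi(t)\asymp e^{dt}$ and $T(N)\sim(\log N)/d$. The curve (1) has

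$$\Psi(t)=1+2\cosh(t+3\sinh t),\qquad T(N)\sim\log\log N .$$

Hence (A) and (B) hold in each row of Table 1.

**Table 1** Values of $\log(1/\text{minimax risk})$, up to a factor $1+o(1)$

| Reference curve | Measurement error | Circular response (exact) | Linear response (at least) |
|---|---|---|---|
| degree $d\ge2$ | von Mises | $\dfrac{K\log n}{2(d+K-1)}$ | $\dfrac12\log n$ |
| degree $d\ge1$ | wrapped Normal | $\dfrac{K\sqrt{\log n}\,\log\log n}{2d\sigma}$ | $\dfrac12\log n$ |
| $m_\star$ | von Mises | $\dfrac{K\log n\,\log\log\log n}{2\log\log n}$ | $\dfrac16\log n$ |
| $m_\star$ | wrapped Normal | $\dfrac{K\sqrt{\log n}\,\log\log\log n}{\sigma}$ | $\dfrac{\sqrt{\log n}\,\log\log n}{4\sigma}$ |

The third column is obtained by solving (2). The last follows from Result 4, with $J=d$ in the first two rows. For $m_\star$, (E2) with $t=\log J$ gives $b_J\le e^{-J\log J+O(J)}$. We then take $J\log J\sim(\log n)/6$ in the third row. In the fourth we take $J\sim(1-\eta)\sqrt{\log n}/(2\sigma)$, with $\eta>0$ arbitrary.

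In the first row, the minimax risk is $n^{-1/(d+1)+o(1)}$ over $\mathcal P_{\rm mean}$ and $n^{-3/(2d+4)+o(1)}$ over $\mathcal P_{\rm ind}$. Independence of the response errors therefore improves the exponent, even when their law is unknown. The second row shows that, with wrapped Normal errors, even the curve $\beta_0+\beta_1\sin\theta+\beta_2\cos\theta$ cannot be estimated at a polynomial rate in these two models.

## 5 Discussion

In each example, wrapping the response makes the problem strictly harder. To first order in the exponent, estimating an arbitrary member of $\mathcal M$ is no harder than estimating a single rotation of $m_0$.

The results determine the logarithm of the risk, and not the risk up to a constant. The estimator establishes attainability, but we give no efficient algorithm for it. Assumption (B) excludes ordinary smooth errors, as well as the borderline case of degree one with von Mises errors. Curves with nonzero winding number are not treated. Finally, for a fixed response error law with infinitely many nonzero coefficients, Result 2 applies with every $K\ge3$, but we have no matching lower bound within $\mathcal P(f_\zeta)$.

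## Appendix A

### A.1 Sums of exponentials with polynomial coefficients

Let $S$ be a fixed set of $K\ge1$ integers, and let $N\to\infty$ through integers. The other objects may depend on $N$. Since the sequences are arbitrary, the resulting bounds are uniform.

Let $p$ be a real trigonometric polynomial and $U$ a number such that

$$\deg p=o(N),\qquad\|p\|_0=O(1),\qquad U\to\infty,\qquad\|p\|_U\asymp N. \tag{4}$$

Write $x\lesssim y$ for $x\le e^{o(NU)}y$. In particular $e^{O(N)}\lesssim1$, and so $\|e^{\pm ikp}\|_U\lesssim1$.

For trigonometric polynomials $F=(F_k)_{k\in S}$ of degree at most $N$, define

$$\mathbf e=(e^{ikp})_{k\in S},\qquad R_F=\sum_{k\in S}F_ke^{ikp},$$

$$A_F=\big[(\partial_\theta+ikp')^jF_k\big]_{0\le j<K,\ k\in S},\qquad W_F=\det A_F .$$

Then $A_F\mathbf e=(R_F,R_F',\dots,R_F^{(K-1)})^\top$. The entries of $A_F$ have degree at most $N+o(N)$, and $\deg W_F\le KN+o(N)$. By (E3), on a line $\operatorname{Im}\theta=t$ with $|t|\le U$, the entries of column $k$ are at most $N^{O(1)}|F_k|_t$ in modulus.

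**Lemma 1** Under (4), $|W_F|_U\gtrsim\prod_k|F_k|_U$.

*Proof* We may assume that no $F_k$ is zero. Fix $\eta\in(0,1)$. Put $z=e^{-i\theta}$ and write $F_k=c_kz^{-N}\prod_\nu(z-z_{k\nu})$, with at most $2N$ factors. For $x>0$ let

$$q_{k\nu}=\frac{x+|z_{k\nu}|}{\big|x-|z_{k\nu}|\big|}.$$

Let $r=e^{(1+\eta)U}$ and $\alpha=1/(1+\eta/2)<1$, and consider $x\in[r,2r]$. We have $q_{k\nu}\le5$ if $|z_{k\nu}|\ge3r$, and $q_{k\nu}\le5r/|x-|z_{k\nu}||$ otherwise. The average of $q_{k\nu}^\alpha$ over $[r,2r]$ is therefore bounded by a constant depending only on $\alpha$.

Choose $x\in[r,2r]$ with $\sum q_{k\nu}^\alpha=O(N)$. Then $\sum\log q_{k\nu}=O(N)$ and $\sum q_{k\nu}=O(N^{1+\eta/2})$. Put $t=\log x$. At every point of the line $\operatorname{Im}\theta=t$,

$$|F_k|\ge e^{-O(N)}|F_k|_t,\qquad |F_k^{(j)}|=O(N^{j(1+\eta/2)})\,|F_k|\quad(j<K). \tag{5}$$

The second bound uses $\partial_\theta=-iz\partial_z$ and the inequality $|z^jQ^{(j)}(z)/Q(z)|\le(\sum_\nu q_{k\nu})^j$ for $Q=\prod_\nu(z-z_{k\nu})$.

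Since $p$ is real, (E1) and (4) give, for some $c>0$,

$$|p|_t=\|p\|_t\ge\|p\|_U^{1+\eta}\|p\|_0^{-\eta}\ge cN^{1+\eta}.$$

The mean of $p$ over a period of this line is $p[0]=O(1)$. Hence $H=|p'|_t$ is also at least a constant multiple of $N^{1+\eta}$. By (E3), $|p^{(j+1)}|_t\le N^jH$.

At a point of the line where $|p'|=H$, these bounds and (5) yield

$$(\partial_\theta+ikp')^jF_k=F_k\,(ip')^j\,\{k^j+o(1)\}.$$

The Vandermonde determinant $\det[k^j]$ is nonzero, so $|W_F|_t\ge e^{-O(N)}\prod_k|F_k|_t$. By (E3), moving both sides from $t$ to $U$ loses at most a factor $e^{(2K\eta+o(1))NU}$. Since $\eta$ is arbitrary, the lemma follows. □

**Lemma 2** Assume (4) and $\max_k\|F_k\|_U=\max_k|F_k|_U=1$. For every fixed $u\in[0,1)$,

$$|R_F|_{uU}\gtrsim e^{-K(1-u)NU}.$$

*Proof* Suppose instead that $|R_F|_{uU}\le e^{-\kappa(1-u)NU}$ along a subsequence, with $\kappa>K$. Since $|R_F|_U\le e^{O(N)}$, (E1) gives

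$$|R_F|_t\le e^{-\kappa N(U-t)+O(N)}\qquad(uU\le t\le U).$$

Fix $0<\eta<1-u$ and put $s=(1-\eta)U$. Cauchy's estimate on discs of radius one gives $|R_F^{(j)}|_s\lesssim e^{-\kappa\eta NU}$ for $j<K$.

Let $a_k=|F_k|_U$, and let $k_0$ satisfy $a_{k_0}=1$. Convexity between $-U$ and $U$ gives $|F_k|_s\le a_k^{1-\eta/2}$.

Discard the indices with $a_k<e^{-2\kappa\eta NU}$. On the line $\operatorname{Im}\theta=s$, their contributions to $R_F^{(j)}$ are $\lesssim e^{-\kappa\eta NU}$. Passing to a further subsequence, the remaining index set $S^*$ is fixed, and it contains $k_0$. Let $F^*=(F_k)_{k\in S^*}$. Then $|R_{F^*}^{(j)}|_s\lesssim e^{-\kappa\eta NU}$ for $j<K$.

By Cramer's rule, $e^{ik_0p}W_{F^*}$ is the determinant of $A_{F^*}$ with column $k_0$ replaced by $(R_{F^*},R_{F^*}',\dots)^\top$. This gives the upper bound in

$$e^{-K\eta NU}\prod_{k\in S^*}a_k\ \lesssim\ |W_{F^*}|_s\ \lesssim\ e^{-\kappa\eta NU}\prod_{k\in S^*}a_k^{1-\eta/2}.$$

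The lower bound comes from Lemma 1 and (E3). Therefore

$$e^{(\kappa-K)\eta NU}\lesssim\prod_{k\in S^*}a_k^{-\eta/2}\le e^{K\kappa\eta^2NU}.$$

It follows that $\kappa-K\le K\kappa\eta$, which is false for small $\eta$. □

The reflection $\theta\mapsto-\theta$ preserves (4). So whenever $\max_k\|F_k\|_U=1$, Lemma 2 gives

$$\|R_F\|_{uU}\gtrsim e^{-K(1-u)NU}. \tag{6}$$

From now on $K\ge2$, $T=T(N)$, and $\lesssim$ refers to $U=T$. For fixed $\eta>0$ and $b=1+(K+1)/\eta$, (E2) and (A) show that every $m\in\mathcal M$ satisfies

$$\|m-\Pi_{\eta N}m\|_T\le4B\Psi(bT)e^{-(K+1)NT}\le e^{O(N)-(K+1)NT}.$$

Letting $\eta$ decrease slowly, we obtain $J=o(N)$ such that, for large $N$,

$$\sup_{m\in\mathcal M}\|m-\Pi_Jm\|_T\le e^{-KNT}. \tag{7}$$

For vectors in $\mathbb C^K$, write $\mathbf x\wedge\mathbf y=(x_jy_k-x_ky_j)_{j<k}$. Vectors and matrices carry the Euclidean norm.

**Lemma 3** Let $m\in\mathcal M$ and $p=\Pi_Jm$. There is a matrix $A$ of trigonometric polynomials of degree at most $N+o(N)$, with $K$ columns and at most $K^2$ rows, such that

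$$\|A\|_T\lesssim1,\qquad\|A\mathbf e\|_0\lesssim e^{-KNT},$$

and, uniformly in $\mathbf v\in\mathcal E^K$,

$$\mathsf G(|\mathbf e\wedge\mathbf v|)\lesssim\|A\mathbf v\|_{L^2}+e^{-KNT}\|\mathbf v\|_0 .$$

*Proof* Suppose first that $\|p\|_{KT}\le2BN$. Define $A$ by $A\mathbf v=(\Pi_N\mathbf e)\wedge\mathbf v$. By (E2), $\|\Pi_N\mathbf e\|_T\lesssim1$ and $\|\mathbf e-\Pi_N\mathbf e\|_0\lesssim e^{-KNT}$. All three claims follow.

Otherwise, since $\|p\|_T\le2BN$ by (7), there is $U\in[T,KT]$ with $\|p\|_U=2BN$. Then (4) holds, and $\lesssim$ has the same meaning for $U$ as for $T$.

The condition $\Pi_{KN}R_F=0$ imposes $2KN+1$ linear equations on the $K(2N+1)$ coefficients of $F$. Take a nonzero solution, normalized by $\max_k\|F_k\|_U=1$, and put $A=A_F$. By (E2),

$$\|R_F\|_s\lesssim e^{-KN(U-s)}\qquad(0\le s\le U-1). \tag{8}$$

We have $\|A\|_U\le N^{O(1)}$, and Cauchy's estimate gives $\|A\mathbf e\|_0\lesssim e^{-KNU}$. This proves the first two claims.

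We next show that

$$\mathsf G(W_F)\gtrsim e^{-KNU}. \tag{9}$$

This statement is invariant under reflection, so we may assume $\max_k|F_k|_U=1$. Suppose that $|F_k|_U\le e^{-cNU}$ along a subsequence, for some $k$ and some $c\in(0,1)$. Put $\eta=c/(K+1)$. By (E3), $|F_k|_{(1-\eta)U}\le e^{-K\eta NU}$. By (8), the sum of the other $K-1$ terms of $R_F$ is then $\lesssim e^{-K\eta NU}$ on the same line. This contradicts Lemma 2 for $K-1$ terms.

Hence $|F_k|_U\gtrsim1$ for every $k$. Lemma 1 gives $|W_F|_U\gtrsim1$, and (E3) gives (9).

Finally, at each real $\theta$, choose $K-2$ orthonormal vectors orthogonal to $\mathbf e$ and $\mathbf v$. Together with $\mathbf e$ and $\mathbf v$, they form a matrix whose determinant has modulus $|\mathbf e\wedge\mathbf v|$. Multiplying this matrix by $A$ and using Hadamard's inequality, we get

$$|W_F|\,|\mathbf e\wedge\mathbf v|\le|A\mathbf e|\,|A\mathbf v|\,|A|^{K-2}\lesssim e^{-KNU}|A\mathbf v| .$$

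Take geometric means, and use (9) together with $\mathsf G(|A\mathbf v|)\le\|A\mathbf v\|_{L^2}$. □

### A.2 Proof of Result 1

In case (i), put $S=\{-1,1\}$ and $a_0=\rho_1f_0$. In case (ii), put $S=\{k:\rho_k\ne0\}$ and $a_0=f_0$. In both cases $S=-S$.

Fix $\eta\in(0,1)$, write $L=L(N)$, and set

$$\alpha=e^{(K+\eta)NT},\qquad\beta=e^{-(1-\eta/2)N(L-T)}.$$

For trigonometric polynomials $(F_k)_{k\in S}$ of arbitrary degree, let $R=\sum_kF_ke^{ikm_0}$ and

$$\|R\|_*^2=\sum_\ell|R[\ell]|^2e^{-4|\ell|},\qquad\|F\|_\lambda^2=\sum_{k,\ell}|F_k[\ell]/\lambda_\ell|^2 .$$

*Step 1: an inequality.* We claim that, for large $N$ and all such $F$,

$$\max_k\|F_k\|_T\le\alpha\|R\|_*+\beta\|F\|_\lambda . \tag{10}$$

If not, there is a sequence with $\max_k\|F_k\|_T=1$, $\|R\|_*\le1/\alpha$ and $\|F\|_\lambda\le1/\beta$. By (B), for some $c\in(0,1)$,

$$\|F_k-\Pi_NF_k\|_T\le\beta^{-1}\sum_{|\ell|>N}|\lambda_\ell|e^{|\ell|T}\le\beta^{-1}e^{-(1-o(1))N(L-T)}\le e^{-cNT}.$$

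In particular, $\max_k\|\Pi_NF_k\|_T\to1$.

By (7), $p=\Pi_Jm_0$ satisfies (4) with $U=T$. Replacing $F_k$ by $\Pi_NF_k$ and $m_0$ by $p$ changes $R$ by $\lesssim e^{-cNT}$ on the strip $|\operatorname{Im}\theta|\le T$. Fix $u\in(0,1)$ with $K(1-u)<c$. Then (6) gives

$$\|R\|_{uT}\gtrsim e^{-K(1-u)NT}.$$

On the other hand,

$$|R[\ell]|\le\min\{e^{2|\ell|}/\alpha,\ e^{O(N)-|\ell|T}\}.$$

Use the first bound for $|\ell|\le(K+\eta)N$ and the second for the other $\ell$. Summing gives $\|R\|_{uT}\lesssim e^{-(K+\eta)(1-u)NT}$, a contradiction. This proves (10).

*Step 2: the perturbation.* Let $\delta=e^{-(K+2\eta)NT}$ and

$$\Lambda(F)=\sum_{k\in S}(e^{-ik\delta}-1)\int a_0F_ke^{ikm_0}.$$

By (10), $|\Lambda(F)|\le O(\delta)\{\alpha\|R\|_*+\beta\|F\|_\lambda\}$. Regard $\Lambda$ as a functional of the pair $(R,F)$, and extend it by the Hahn–Banach theorem to the direct sum of the two Hilbert spaces. This gives

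$$\Lambda(F)=\int\psi R+\sum_{k,\ell}\xi_{k\ell}F_k[\ell],$$

where

$$\sum_\ell|\psi[\ell]|^2e^{4|\ell|}=O(\delta^2\alpha^2),\qquad\sum_{k,\ell}|\lambda_\ell\xi_{k\ell}|^2=O(\delta^2\beta^2). \tag{11}$$

Taking $F$ with a single nonzero coefficient shows that

$$\xi_{k\ell}=\int\{(e^{-ik\delta}-1)a_0-\psi\}\,e^{ikm_0+i\ell\theta}\,d\theta. \tag{12}$$

We now modify $\psi$, always defining $\xi$ by (12). Replacing $\psi$ by its complex conjugate replaces $\xi_{k\ell}$ by $\overline{\xi_{-k,-\ell}}$. We may therefore replace $\psi$ by its real part and keep (11).

In case (ii), $\int\psi=-\xi_{00}=O(\delta\beta)$. Subtracting the mean of $\psi$ changes each $\xi_{k\ell}$ by $O(\delta\beta)$. This preserves (11), because $\sum|\lambda_\ell|^2<\infty$ and $\beta\le\alpha$. So in this case we may also assume $\int\psi=0$.

Since $\delta\alpha\to0$, (11) shows that $\psi$ is analytic on $|\operatorname{Im}\theta|\le1$ and tends to zero uniformly there.

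*Step 3: the alternative law.* In case (ii), let $P_n$ have design $f_0+\psi$, regression function $m_0+\delta$ and response error density $f_\zeta$.

In case (i), put $g=(a_0+\psi)e^{i(m_0+\delta)}-a_0e^{im_0}$, and let $P_n$ have the joint density

$$f_0(\theta)f_\zeta(y-m_0(\theta))+\pi^{-1}\operatorname{Re}\{g(\theta)e^{-iy}\}.$$

This is positive for large $N$, since $g\to0$ uniformly. Its design is $f_0$, and

$$f_0(\theta)\,\mathsf E[e^{i\Delta}\mid\Theta=\theta]=\{a_0(\theta)+\psi(\theta)\}e^{i(m_0(\theta)+\delta)}.$$

In both cases $m_0+\delta\in\mathcal M$ for large $N$, and $P_n$ belongs to the stated model. By (12), $|\mu_{k\ell}(P_n)-\mu_{k\ell}(P_0)|$ is at most $|\xi_{k\ell}|$ for $k\in S$. It is zero for $k\notin S$.

The density of $(\Phi,\Delta)$ has trigonometric moments $\lambda_\ell\mu_{k\ell}$, and under $P_0$ it is at least $\min f_0\cdot\min f_\zeta$. By Parseval's identity and (11), the chi-square divergence for one observation is $O(\delta^2\beta^2)$.

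Take $N=\lceil(1+\eta)N_n\rceil$. Since $L$ and $T$ are nondecreasing, (2) gives

$$\log\frac1{\delta\beta}\ge\Big(1-\frac\eta2\Big)N\{L+(K-1)T\}\ge\Big(1-\frac\eta2\Big)(1+\eta)\,\frac{\log n}2 .$$

As $(1-\eta/2)(1+\eta)>1$, the divergence is $o(1/n)$. The total variation distance between the sample laws thus tends to zero.

Moreover, $\log(1/\delta)\sim(1+\eta)(1+2\eta/K)V_n(K)$. Renaming $\eta$ gives the stated bound on $\delta_n$. By the triangle inequality, the two risks add up to at least $|e^{i\delta}-1|$ times one minus the total variation distance. This proves the last assertion. □

### A.3 Proof of Result 2

In case (i), put $S=\{-1,1\}$, $a=Cf$, and formally $\rho_{\pm1}=1$. In case (ii), put $a=f$. In both cases $a\ge c_0^2$, $\int a\le1$, and

$$\mu_{k\ell}=\rho_k\int a\,e^{ikm+i\ell\theta}\,d\theta\qquad(k\in S).$$

Let $P$ be as in the statement, and let $\tilde P$ be any law in the model from which the estimator is built. Quantities belonging to $\tilde P$ carry a tilde. Write $D=D(\mu(P),\mu(\tilde P))$, and fix $\eta\in(0,1/2)$. We shall show that, uniformly in $P$ and $\tilde P$,

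$$\|e^{im}-e^{i\tilde m}\|_0\lesssim e^{-KNT}+\Gamma_ND,\qquad\Gamma_N=\max_{|\ell|\le(1+\eta)N}\frac{e^{-|\ell|T}}{|\lambda_\ell|}. \tag{13}$$

*Step 1: localization.* There is $D_0>0$ such that $D\le D_0$ implies $\|e^{im}-e^{i\tilde m}\|_0\le1/2$. To see this, take a sequence of pairs with $D\to0$. Along a subsequence, $m$ and $\tilde m$ converge uniformly. Also, $\rho_1a\,d\theta$ and $\tilde\rho_1\tilde a\,d\theta$ converge weakly to measures $\nu,\tilde\nu\ge c_0^2\,d\theta$.

In the limit $e^{im}\nu=e^{i\tilde m}\tilde\nu$, since these measures have the same Fourier coefficients. Taking total variation measures gives $\nu=\tilde\nu$. Hence $e^{im}=e^{i\tilde m}$ in the limit, which proves that $D_0$ exists.

Since $\Gamma_N\ge1$, (13) is trivial when $D>D_0$. Otherwise, after subtracting a bounded multiple of $2\pi$ from $\tilde m$, we may assume $\|\tilde m-m\|_0\le2/3$.

*Step 2: detecting the difference.* Put $p=\Pi_Jm$, $h=\Pi_J(\tilde m-m)$ and $r_k=\tilde\rho_k/\rho_k$. Define

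$$\mathbf v=\big(e^{ikp}\{r_ke^{ikh}-1\}\big)_{k\in S},\qquad\tau=\|h\|_0+\max_{k\in S}|r_k-1| .$$

By (7), $\|h\|_0\le1$ for large $N$, and $\|h\|_T=O(N)$. By (E3), $\|h\|_T\le e^{JT}\tau$. The inequality $|e^w-1|\le|w|e^{|w|}$ now gives $\|\mathbf v\|_T\lesssim\tau$.

On the real line, in case (i), $|\mathbf e\wedge\mathbf v|=2|\sin h|$. In case (ii), the components with indices $0$ and $k$ give $|\mathbf e\wedge\mathbf v|\ge|r_ke^{ikh}-1|$. Here $|r_1e^{ih}-1|\ge|\sin h|$, because $r_1$ is real, and $|r_k-1|\le|r_ke^{ikh}-1|+|kh|$. In both cases, therefore, for some constant $c>0$,

$$|\mathbf e\wedge\mathbf v|\ge c\,\{|h|+\max_k|r_k-1|\}.$$

By (E3), $\mathsf G(|\mathbf e\wedge\mathbf v|)\gtrsim\tau$. Let $A$ be the matrix of Lemma 3, and put $\mathbf g=A\mathbf v$. The term $e^{-KNT}\|\mathbf v\|_0$ in that lemma is negligible, so

$$\|\mathbf g\|_{L^2}\gtrsim\tau,\qquad\|\mathbf g\|_T\lesssim\tau .$$

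Let $\mathbf w$ be the Fourier partial sum of order $\eta N/2$ of $\bar{\mathbf g}$ on the real line. By (E2), $\|\mathbf w\|_T\lesssim\tau$ and $\|\mathbf w-\bar{\mathbf g}\|_0\lesssim e^{-\eta NT/2}\tau$. Hence

$$\Big|\int\tilde a\,\mathbf w^\top\mathbf g\Big|\ge c_0^2\|\mathbf g\|_{L^2}^2-\|\mathbf w-\bar{\mathbf g}\|_0\|\mathbf g\|_0\gtrsim\tau^2. \tag{14}$$

*Step 3: comparison of moments.* Consider

$$Q=\sum_{k\in S}\rho_k^{-1}(\mathbf w^\top A)_k(\Theta)\,e^{ik\Delta}.$$

Each $(\mathbf w^\top A)_k$ has degree at most $(1+\eta)N$ for large $N$, and its $\ell$th coefficient is $\lesssim\tau e^{-|\ell|T}$. Since $2^{(1+\eta)N}\lesssim1$, the definition of $D$ gives

$$|\mathsf E_{\tilde P}Q-\mathsf E_PQ|\lesssim\tau\,\Gamma_ND .$$

By (7), up to errors $\lesssim\tau e^{-KNT}$, these expectations equal

$$\int\tilde a\,\mathbf w^\top A(\mathbf e+\mathbf v)\qquad\text{and}\qquad\int a\,\mathbf w^\top A\mathbf e,$$

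respectively. By Lemma 3, the terms containing $A\mathbf e$ are also $\lesssim\tau e^{-KNT}$. Together with (14), this yields

$$\tau\lesssim e^{-KNT}+\Gamma_ND.$$

Since $\|\tilde m-m\|_0\le\tau+2e^{-KNT}$, (13) follows.

*Step 4: choice of $N$.* Take $N=\lfloor(1-2\eta)N_n\rfloor$. Then $(1+\eta)N\le(1-\eta)N_n$ and $T(N)\sim T(N_n)$. By (B) and (2), for large $n$,

$$\log\Gamma_N\le(1-\eta+o(1))\,N_n\{L(N_n)-T(N_n)\}\le\tfrac12\log n-V_n(K).$$

Apply (13) with $\tilde P=\hat P$, take expectations and use (3). The risk is at most $\exp\{-(1-2\eta-o(1))V_n(K)\}$. The estimator does not depend on $\eta$, which is arbitrary. □

### A.4 Proof of Result 4

For two laws $P$ and $\tilde P$ in the model, put $p=\Pi_Jm$, $h=\Pi_J(\tilde m-m)$ and $Q=h(\Theta)\{Y-p(\Theta)\}$. Then

$$|\mathsf E_PQ|\le b_J\|h\|_0,$$

$$\mathsf E_{\tilde P}Q\ge c_0\|h\|_{L^2}^2-b_J\|h\|_0\ge\frac{2\pi c_0}{2J+1}\|h\|_0^2-b_J\|h\|_0 .$$

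The polynomials $h$ and $hp$ have degree at most $2J$. Their coefficients are $O(\|h\|_0)$, since $\|p\|_0$ is uniformly bounded by (E2). Hence

$$|\mathsf E_{\tilde P}Q-\mathsf E_PQ|\le O(4^J)\,\|h\|_0\,D(\mu(P),\mu(\tilde P))\max_{|\ell|\le2J}|\lambda_\ell|^{-1}.$$

Combine these bounds with $\|\tilde m-m\|_0\le\|h\|_0+2b_J$, and take $\tilde P=\hat P$. The bound on $\mathsf E[Y^2]$ gives (3) with a different constant, and the result follows. □
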